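# One-Measurement SPSA with Norm-Limited Update Vector: A Pólya-Type Dichotomy and an Exact Growth Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when saturating the update vector stabilizes one-measurement simultaneous perturbation stochastic approximation (SPSA). We assume Bernoulli perturbations, bounded noise, and power-law gains with $a_k/c_k\asymp k^{-\beta}$, $1/2<\beta<1$. The objective $J$ is smooth, with finitely many stationary points and regular, isotropic polynomial growth. In dimension $n\le2$, the iterates converge almost surely to a stationary point. For $n\ge3$, this holds from every initial point if and only if an explicit integral of $J$ diverges. When $J(x)\asymp\|x\|^p$, the condition is $p\le2\beta$, so it fails for quadratics. For $n=2$, $p>2\beta$ and distant initial points, the largest excursion has a logarithmic tail, whose exponent we find. Finally, a square-summable limit that decays more slowly than $a_k/c_k$ restores convergence in every dimension.

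**Keywords:** simultaneous perturbation stochastic approximation, saturation, recurrence and transience

## 1 Introduction

SPSA [1] minimizes a function $J$ from two measurements per iteration. Its one-measurement version [2] is used when two experiments cannot be run under the same conditions. The classical convergence theorems for both versions assume that the iterates stay bounded. Expanding truncations can enforce boundedness [4], at the price of resetting the iterate.

Tanaka, Azuma, and Sugie [3] studied a simpler safeguard,
$$x_{k+1}=x_k-\delta(a_kg_k),$$
where $g_k$ is the gradient estimate and $\delta$ saturates each element at a level $d$. They proved convergence for the two-measurement estimate, assuming among other conditions that the iterates return to a compact set infinitely often. They also noted that the safeguard can be attached to the one-measurement version. Recent work on clipped gradient-free methods, such as [7], likewise treats two-measurement estimates.

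The one-measurement version does need a safeguard. Lauand and Meyn [5,6] showed that, with the usual gains, it diverges with positive probability even for $J(x)=x^2$ on $\mathbf R$ [6, Proposition 1]. Their remedy is a state-dependent perturbation size. They analyze it for noise-free measurements and objectives with Lipschitz gradient and Hessian, and the resulting algorithm converges to a slightly biased point. They also obtain rates and allow Markovian perturbations, which we do not consider.

Does the safeguard of [3] stabilize one-measurement SPSA? To our knowledge, this has not been examined. A saturated two-measurement update still records which of two points is better. A saturated one-measurement update records only that $J$ is large. Far from the minimizer, the algorithm is therefore a random walk, which by Pólya's theorem [8] is recurrent only for $n\le2$. However, the unsaturated region grows with time, and the walk slows down inside it.

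We resolve this competition for the class of problems described in the abstract and specified in Theorem 1. First, we show that an example which succeeds in [3] fails with one measurement. Next, we give a necessary and sufficient condition for global almost-sure convergence, with no assumption on the iterates. We then quantify the excursions in two dimensions. Finally, we show that a suitably decreasing limit gives convergence to an exact stationary point in all dimensions, for any polynomial growth rate in the class.

Our criterion is modeled on the Dvoretzky–Erdős test [9]; see [10] for a related test for walks in growing domains. The radial test functions follow Lamperti's method [11], and Section 4 uses a scale-by-scale product of the kind found in [12]. The main additional difficulty is that the step size depends on both time and position.

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $u_+:=\max(u,0)$. The history before step $k$ is $\mathcal F_k$, and $\mathbb E_k:=\mathbb E(\cdot\mid\mathcal F_k)$. Positive constants $C$ may change from line to line. Unless stated otherwise, they do not depend on the time, the state, or $x_0$. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for large arguments.

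## 2 One-Measurement SPSA with Norm-Limited Update Vector

### 2.1 Algorithm

Let $J:\mathbf R^n\to\mathbf R$. At step $k$, the algorithm draws $r_k\in\{-1,1\}^n$ and measures
$$y_k:=J(x_k+c_kr_k)+\varepsilon_k, \tag{1}$$
where $\varepsilon_k$ is noise. The gradient estimate of [2] is $g_k=y_kr_k/c_k$. The saturation of [3] applies $\phi(u):=\operatorname{sgn}(u)\min(|u|,d)$ to each element of $a_kg_k$. With $b_k:=a_k/c_k$, the algorithm is thus
$$x_{k+1}=x_k-s_kr_k,\qquad s_k:=\phi(b_ky_k). \tag{2}$$
Each step has length at most $D:=d\sqrt n$.

### 2.2 An Unstable Solution

**Example 1** Take the data of [3, Example 3], where the two-measurement algorithm succeeds: $n=10$, $J(x)=\|x-\mathbf 1\|^6$, $d=0.5$, no noise, and
$$a_k=0.05/(k+200)^{0.602},\qquad c_k=0.01/(k+1)^{0.101}.$$
The initial point satisfies $\|x_0-\mathbf 1\|>4.9$. We show that, with probability at least $0.97$, every update of (2) equals $-0.5r_k$ and $\|x_k\|\to\infty$.

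Since $d/b_k\le2.5\max(1,k/200)^{0.6}$, step $k$ is saturated whenever
$$\|x_k-\mathbf 1\|\ge1.2\max(1,k/200)^{0.1}.$$
It suffices to bound the probability that the walk $z_k:=x_0-0.5\sum_{i<k}r_i$ ever violates this inequality. It cannot do so for $k\le2$. Each $z_k$ lies in a translate of $\mathbf Z^{10}$ and has atoms of size at most $p_k^{10}$, where $p_k:=2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\sqrt{2/(\pi k)}$.

A ball of radius $1.2$ contains at most $e^{3(1.2)^2}(\sum_{j\in\mathbf Z}e^{-3j^2})^{10}<195$ points of such a translate, because a shifted Gaussian sum is largest at zero shift. Also $\sum_{k\ge3}p_k^{10}<1.48\times10^{-4}$. For $k>200$, the relevant ball contains at most $3.4^{10}k/200$ points, so these times contribute less than $10^{-5}$. The total is below $0.03$. □

## 3 Convergence and Its Dependence on the Dimension

The following result decides when such an escape is possible.

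**Theorem 1** *Consider the algorithm in (2), with any $d>0$, under the following assumptions.*

**(C1)** *The elements of $r_0,r_1,\ldots$ are independent and uniform on $\{-1,1\}$. The $\varepsilon_k$ are i.i.d., bounded, of mean zero, and independent of the perturbations. They may be zero.*

**(C2)** *$a_k=\bar a/(k+A)^\alpha$ and $c_k=\bar c/(k+1)^\gamma$, where $\bar a,\bar c,A,\gamma>0$, $\alpha\le1$, and $\beta:=\alpha-\gamma>1/2$.*

**(C3)** *$J$ is $C^2$ and has finitely many stationary points. There are $\ell,L,\rho_0>0$ such that, for $\|x\|\ge\rho_0$,*
$$J(x)>0,\qquad x^\top\nabla J(x)\ge\ell J(x),\qquad \|x\|\big(\|\nabla J(x)\|+\|\nabla^2J(x)\|\big)\le LJ(x).$$

*For $n\ge3$, define*
$$I(J):=\int_{\|x\|\ge\rho_0}\left(\frac{\|x\|^{2\beta}}{J(x)}\right)^{\frac{n-2}{2\beta-1}}\frac{dx}{\|x\|^n}. \tag{3}$$
*Then the following hold.*

*(i) With probability one (w.p.1), either $x_k$ converges to a stationary point or $\|x_k\|\to\infty$.*

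*(ii) If $n\le2$, or if $n\ge3$ and $I(J)=\infty$, then $x_k$ converges to a stationary point w.p.1 for every $x_0$.*

*(iii) If $n\ge3$ and $I(J)<\infty$, then $\mathbb P(\|x_k\|\to\infty)\to1$ as $\|x_0\|\to\infty$. If moreover $J>0$ everywhere, this probability is positive for every $x_0$.*

The exponents in (C2) are exactly those allowed by the gain condition of [3]. Condition (C3) holds for every $C^2$ strongly convex function with Lipschitz gradient. It also holds for every polynomial with a positive definite leading form and finitely many stationary points. Convexity is not required.

**Proof:** Put
$$\nu:=(n-2)_+,\qquad G(R):=\max_{\|x\|\le R}J(x),\qquad \tau_j:=\inf\{k:\|x_k\|\ge2^j\}.$$
By (C3), $J(x)\ge C^{-1}\|x\|^\ell$ and $\|\nabla\log J(x)\|\le L/\|x\|$ for $\|x\|\ge\rho_0$. Hence $G(2R)\asymp G(R)$, and $J(x)\asymp G(\|x\|)$ if $n\ge2$. Define
$$V_0(x):=-\log\|x\|,\qquad V_q(x):=\|x\|^{-q}/q\quad(q>0),\qquad \mu:=\tfrac12\min(1,\ell\gamma/\beta).$$

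The proof rests on three facts. They hold for suitable constants $\rho_2\ge\rho_1\ge2D$ and $\kappa>0$, with $G(\rho_1)\ge1$. Since the process is Markov, they also apply at stopping times.

**(F1) One step.** Let $x_k=x$ with $\rho:=\|x\|\ge\rho_1$, and set
$$\sigma:=\min(d,b_kJ(x)),\qquad m:=x^\top\mathbb E_k(s_kr_k).$$
Then $\sigma/2\le s_k\le2\sigma$, and
$$m\ge\ell a_kJ(x)/2\quad\text{if } b_kJ(x)\le d/2, \tag{4}$$
$$m\ge-C\sigma^2\rho^{-2\mu},\qquad |m|\le C\sigma^2(k+1)^{\beta-\gamma}/J(x). \tag{5}$$
Moreover, there is a $v\in[\sigma^2/4,4\sigma^2]$ such that, for $0\le q\le n$,
$$\mathbb E_kV_q(x_{k+1})-V_q(x)=\rho^{-q-2}\left\{m+\tfrac12(q+2-n)v+O(\sigma^2/\rho)\right\}. \tag{6}$$

**(F2) Trapping.** If $k\ge1$, $R\ge2\rho_1$, and $G(R)\le\kappa k^\beta$, then
$$\mathbb P\Big(\sup_{i\ge k}\|x_i\|\ge R\ \Big|\ \mathcal F_k\Big)\le4R^{-2}\big(\|x_k\|^2+Ck^{1-2\beta}H^2\big) \tag{7}$$
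with $H=G(R)$. If $G(R)\le\kappa k^{\beta-\gamma}$, one may take $H=1$.

**(F3) Hitting.** Let $j$ be large, $2^j>\|x_0\|$, and $\rho_2\le R\le2^{j-1}$. Suppose that, from every state with $\|x_k\|\le R$ and $k\ge t$, the probability of ever reaching radius $2^{j+1}$ is at most $P_{\rm out}$. Then, on $\{t\le\tau_j<\infty\}$,
$$\mathbb P(\tau_{j+1}=\infty\mid\mathcal F_{\tau_j})\ge(1-P_{\rm out})\times
\begin{cases}C^{-1}(R/2^j)^\nu,&n\ge3,\\[1mm] \dfrac{\log2-o(1)}{\log(2^j/R)+C},&n\le2.\end{cases} \tag{8}$$

We prove these facts first.

*Proof of (F1).* By (C3),
$$|J(x+c_kr_k)-J(x)|\le Cc_kJ(x)/\rho.$$
For large $\rho_1$, both $y_k$ and $J(x)+\varepsilon_k$ therefore lie in $[J(x)/2,2J(x)]$. So $s_k$ and $\bar s:=\phi(b_k(J(x)+\varepsilon_k))$ lie in $[\sigma/2,2\sigma]$. Note that $\bar s$ is independent of $r_k$, and put $v:=\mathbb E_k\bar s^2$.

If $b_kJ(x)\ge2d$, then $s_k=\bar s=d$ and $m=0$. Otherwise $b_kJ(x)\le2\sigma$, and thus
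$$|s_k-\bar s|\le Cc_k\sigma/\rho,\qquad |m|\le Cc_k\sigma. \tag{9}$$
This gives the second bound in (5). In this case also $(k+1)^\beta\ge C^{-1}\rho^\ell$, so $c_k\le C\rho^{-2\mu}$.

If $b_kJ(x)\le d/2$, the saturation is inactive, and Taylor's formula gives
$$m=a_k\big(x^\top\nabla J(x)+O(c_kJ(x))\big).$$
This proves (4) for large $\rho_1$. If $d/2<b_kJ(x)<2d$, then $\sigma\ge d/2$, so $|m|\le C\sigma^2\rho^{-2\mu}$. The first bound in (5) follows.

Finally, (9) gives $\mathbb E_k(s_k^2r_kr_k^\top)=vI_n+O(\sigma^2/\rho)$. Since $\nabla V_q=-\rho^{-q-2}x$ and $\Delta V_q=(q+2-n)\rho^{-q-2}$, a second-order expansion yields (6). Its remainder is $O(\sigma^3\rho^{-q-3})$.

*Proof of (F2).* Let $\Phi(x):=(\|x\|-\rho_1)_+^2$, whose gradient is 2-Lipschitz. At step $i$, with $\rho=\|x_i\|$,
$$\mathbb E_i\Phi(x_{i+1})-\Phi(x_i)\le-2(1-\rho_1/\rho)_+m+n\,\mathbb E_is_i^2, \tag{10}$$
where the first term is zero for $\rho\le\rho_1$. For small $\kappa$, we have $b_iG(R)\le d/2$ for all $i\ge k$. While $\rho<R$, the right side of (10) is then at most $Cb_i^2G(R)^2$, by (4).

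Suppose that $G(R)\le\kappa k^{\beta-\gamma}$. For $2\rho_1\le\rho<R$, the right side is at most $-\ell a_iJ/2+4nb_i^2J^2$. This is nonpositive for small $\kappa$, since $a_i/b_i^2\asymp i^{\beta-\gamma}$. For $\rho<2\rho_1$, it is at most $Cb_i^2$.

In both cases, sum (10) up to the exit time. As $\Phi\ge R^2/4$ at exit, we obtain (7).

*Proof of (F3).* Let $F:=V_\nu+V_{\nu+\mu}$, viewed as a decreasing function of the radius. By (5) and (6),
$$\mathbb E_kF(x_{k+1})-F(x)\ge\sigma^2\rho^{-\nu-2}\big(\mu\rho^{-\mu}/8-C\rho^{-2\mu}\big)\ge0$$
for $\rho\ge\rho_2$. Start at $\tau_j$, where $\rho\le2^j+D$, and stop when $\rho\le R$ or $\rho\ge2^{j+1}$. The stopped process $F(x_k)$ is a bounded submartingale. Hence the probability of stopping at the inner boundary, or never stopping, is at least
$$\frac{F(2^j+D)-F(2^{j+1})}{F(R-D)-F(2^{j+1})}.$$
This ratio is at least the last factor in (8). On that event, $\tau_{j+1}=\infty$ with conditional probability at least $1-P_{\rm out}$, which proves (F3).

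We record two consequences. By (5), $\mathbb E_k\|x_{k+1}\|^2\le\|x_k\|^2+C$ at every state, so
$$\mathbb P(\tau_j\le t)\le4^{-j}(\|x_0\|^2+Ct). \tag{11}$$
Next, for a small constant $\kappa_1>0$, call the ball of radius $R$ a *trap from time $t$* if
$$\rho_1\le R\le\sqrt t,\qquad G(4R)\le\kappa_1Rt^{\beta-1/2}. \tag{12}$$
By (F2), an iterate in this ball at a time $k\ge t$ reaches radius $4R$ with probability at most $1/2$.

*Proof of (i).* Every fixed ball of radius at least $\rho_1$ is a trap from some time on. If it is visited infinitely often, then $\mathbb P(\sup_i\|x_i\|<\infty\mid\mathcal F_k)\ge1/2$ infinitely often. By Lévy's zero–one law, almost every such path is bounded. Bounded paths converge by Lemma 4 in Appendix A.

*Proof of (ii).* It suffices to prove boundedness. Let $n\le2$, and fix $R=\rho_2$. Since $\tau_j\ge(2^j-\|x_0\|)/D$, (8) applies with $P_{\rm out}=1/2$ for all large $j$. It gives
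$$\mathbb P(\tau_{j+1}<\infty)\le\big(1-C^{-1}/j\big)\,\mathbb P(\tau_j<\infty).$$
Thus $\mathbb P(\tau_j<\infty)\to0$.

Now let $n\ge3$. For $i\ge i_0$, with $i_0$ large, put
$$w_i:=\min\left\{1,\ \big(2^{2\beta i}/G(2^i)\big)^{1/(2\beta-1)}\right\}.$$
Then $I(J)=\infty$ if and only if $\sum_iw_i^\nu=\infty$. Also
$$G(2^i)/2^i\le(2^i/w_i)^{2\beta-1},\quad\text{with equality if } w_i<1. \tag{13}$$

Let $j(i):=\lceil\log_2(2^i/w_i)\rceil\ge i$. By (13), the ball of radius $2^i$ is a trap from time $C_14^{j(i)}$, for a constant $C_1$. Let $u_j$ be the largest value of $2^{(i-j)\nu}$ over all $i$ with $j(i)=j$, and set $u_j:=0$ if there is no such $i$. These values sum to at most $2u_j$, and $2^{i-j(i)}\ge w_i/2$. Hence $\sum_ju_j=\infty$.

Fix an integer $h\ge1$, and let $P_\infty$ be the probability of an unbounded path. By (8) and (11), for large $j$,
$$\mathbb P(\tau_{j+h}<\infty=\tau_{j+h+1})\ge C^{-1}2^{-h\nu}u_j\big(P_\infty-C4^{-h}-\|x_0\|^24^{-j}\big).$$
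The events on the left are disjoint, whereas $\sum_ju_j=\infty$. Therefore $P_\infty\le C4^{-h}$. Since $h$ is arbitrary, $P_\infty=0$.

*Proof of (iii).* We show that, uniformly on $\{\|x_{k_0}\|\ge\sqrt{k_0}\}$,
$$\mathbb P(\|x_k\|\to\infty\mid\mathcal F_{k_0})\to1\qquad(k_0\to\infty). \tag{14}$$
As $\sum_iw_i^\nu<\infty$, we may assume that $w_i<1$ for $i\ge i_0$. In particular, $J(x)\ge C^{-1}\|x\|^{2\beta}$ for $\|x\|\ge\rho_1$.

We first construct a moving boundary. Put $\eta:=\gamma/4$ and $\lambda:=\min(2\beta-1,1/2)$. For a constant $K\ge1$ chosen below, let
$$R_k:=k^{1/2-\eta}+2\sup_{i\ge i_0}\min\{2^i,\ Kkw_i^22^{-i}\}.$$
Then $R_k\le R_{k+1}\le(1+1/k)R_k$. Summing two geometric series gives
$$\sum_j\min\{2^{i-j},Kw_i^22^{j-i}\}^\nu\le C(\sqrt K\,w_i)^\nu.$$
Hence
$$\sum_j\big(2^{-j}R_{4^j}\big)^\nu<\infty, \tag{15}$$
and $R_k=o(\sqrt k)$.

From now on, $k$ is large (depending on $K$), the constants $C$ do not depend on $K$, and $x_k=x$ with $\rho=\|x\|>R_k$. Choose $i$ with $2^i\le\rho<2^{i+1}$. Then $2^i>R_k/2$, so the definition of $R_k$ forces $Kkw_i^22^{-i}\le R_k/2$. By (13),
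$$\frac{kb_k^2J(x)^2}{\rho^2}\ge C^{-1}\left(\frac{4^i}{kw_i^2}\right)^{2\beta-1}\ge C^{-1}\left(\frac{K\rho}{R_k}\right)^{\lambda}. \tag{16}$$

Next, define
$$W_k(x):=\Big(\frac{\sqrt k}{\rho}\Big)^{\nu}\left\{1-\frac12\Big(\frac{R_k}{\rho}\Big)^{\lambda}+\Big(\frac{\rho}{\sqrt k}\Big)^{\lambda}\right\},\qquad B:=\Big(\frac{R_k}{\rho}\Big)^{\lambda}+\Big(\frac{\rho}{\sqrt k}\Big)^{\lambda}.$$
Note that $B\ge(R_k/\sqrt k)^{\lambda/2}\ge k^{-\eta}$. Applying (6) with $q=\nu$ and $q=\nu\pm\lambda$ gives
$$\mathbb E_kW_k(x_{k+1})-W_k(x)\le\Big(\frac{\sqrt k}{\rho}\Big)^{\nu}\rho^{-2}\Big\{-C^{-1}B\sigma^2+C(1+B)\big(|m|+\sigma^2/\rho\big)\Big\}.$$
By (5) and $\rho\ge k^{1/2-\eta}$, we have $|m|+\sigma^2/\rho\le C\sigma^2k^{-2\eta}$. Since $1+B\le2k^\eta B$, it follows that
$$\mathbb E_kW_k(x_{k+1})-W_k(x)\le-C^{-1}(\sqrt k/\rho)^\nu B\sigma^2/\rho^2. \tag{17}$$

Let $0<\omega<1$. If $\rho\le\omega\sqrt k$, then $W_k(x)\le2(\sqrt k/\rho)^\nu$. Treating $\sigma=d$ directly and $\sigma=b_kJ(x)$ by (16), we also get
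$$kB\sigma^2/\rho^2\ge\min(d^2/\omega,\ C^{-1}K^\lambda).$$
Fix $K$ so large and $\omega$ so small that (17) gives $\mathbb E_kW_k(x_{k+1})\le(1-n/k)W_k(x)$ in this range. If instead $\rho>\omega\sqrt k$, then $W_k(x)\le2\omega^{-\nu}$, and the right side of (17) is still nonpositive. Since $W_{k+1}\le(1+1/k)^{\nu/2}W_k$ pointwise, there is a constant $M\ge2$ such that in both ranges
$$\mathbb E_kW_{k+1}(x_{k+1})\le(1-1/k)W_k(x)+M/k. \tag{18}$$
Moreover, $\|x_{k+1}\|\ge R_k-D\ge\frac23R_{k+1}$, so
$$W_{k+1}(x_{k+1})\ge\tfrac14\big(\sqrt{k+1}/\|x_{k+1}\|\big)^\nu. \tag{19}$$

Now condition on $\mathcal F_{k_0}$ with $\|x_{k_0}\|\ge\sqrt{k_0}$. Let $\zeta$ be the first $k\ge k_0$ with $\|x_k\|\le R_k$, and put
$$U_k:=\mathbb E(W_k(x_k);\zeta>k),\qquad Z_k:=\mathbb E(W_k(x_k);\zeta=k).$$
These quantities are nonnegative, and $U_{k_0}\le2$. By (18),
$$U_{k+1}+Z_{k+1}\le(1-1/k)U_k+M/k.$$
Induction gives $U_k\le M$. Summation then gives $\sum_{4^j<k\le4^{j+1}}Z_k\le3M$. By (19),
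$$\mathbb P(\zeta<\infty)\le12M\sum_{j:\,4^{j+1}>k_0}\big(2^{-j}R_{4^{j+1}}\big)^\nu,$$
which tends to zero by (15). On $\{\zeta=\infty\}$, we have $\|x_k\|>R_k\to\infty$. This proves (14).

The first claim of (iii) follows from (14) and $\|x_{k_0}\|\ge\|x_0\|-Dk_0$.

For the second, let $J>0$ and fix $x_0$, on which constants may now depend. Consider a finite run with $r_k=-\mathbf 1$ and $\varepsilon_k\ge0$. Every such run has positive probability. Along it, $x_k=x_0+t_k\mathbf 1$ with $t_k=\sum_{i<k}s_i$, and $y_k\ge C^{-1}(1+t_k)^{2\beta}$. Whenever $\|x_k\|<\sqrt k$, this yields $s_k\ge C^{-1}b_k(1+t_k)^{2\beta}$. On the other hand,
$$\sum_ks_k(1+t_k)^{-2\beta}\le(1+d)^{2\beta}\int_0^\infty(1+t)^{-2\beta}dt<\infty,\qquad \sum_kb_k=\infty.$$
So for each $k_1$ there is a deterministic $k_2$ such that a run of length $k_2$ has $\|x_k\|\ge\sqrt k$ for some $k\in[k_1,k_2]$. Taking $k_1$ large and applying (14) completes the proof. □

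**Example 2** Assume (C1)–(C3) and $n\ge3$. If $J(x)\asymp\|x\|^p$, global almost-sure convergence holds exactly when $p\le2\beta$. Since $\beta<1$, it fails for every strongly convex $J$ in the class, for all gains in (C2) and all $d$. For the gains of Example 1, the threshold is $p=1.002$.

If $J(x)\asymp\|x\|^{2\beta}(\log\|x\|)^q$, the condition is
$$q(n-2)\le2\beta-1.$$
Applying the test of [9] to the unsaturated region $\{J\le d/b_k\}$ would instead suggest $q(n-2)\le2\beta$. The difference arises because entering that region is not enough for capture. The iterate must reach the smaller region described by (12), where its remaining variance is too small to carry it away. □

## 4 Size of the Excursions in Two Dimensions

Theorem 1 guarantees convergence in the plane. The iterate may nevertheless wander very far before it settles.

**Theorem 2** *Assume (C1)–(C3), $n=2$, and $J(x)\asymp\|x\|^p$ with $p>2\beta$. For every $x_0$ of sufficiently large norm,*
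$$\mathbb P\Big(\sup_k\|x_k\|\ge t\Big)=(\log t)^{-\theta+o(1)}\quad(t\to\infty),\qquad \theta:=\max\left\{\frac{p}{p-2(\beta-\gamma)},\ \frac{p-1}{p-2\beta}\right\}. \tag{20}$$

**Proof:** We have $\theta=1/(1-2\xi_*)$, where
$$\xi_*:=\max\left\{\frac{\beta-\gamma}{p},\ \frac{\beta-1/2}{p-1}\right\}<\frac\beta p<\frac12.$$
It suffices to show that $P_j:=\mathbb P(\tau_j<\infty)=j^{-\theta+o(1)}$.

*Upper bound.* Fix $0<\xi<\xi'<\xi_*$ and $0<\eta<1$, and put $t_j:=4^{j(1-\eta)}$. Apply (F2) with radius $t_j^{\xi'}$ to a state with $k\ge t_j$ and $\|x_k\|\le t_j^\xi$. If $\xi_*=(\beta-\gamma)/p$, we may take $H=1$. Otherwise,
$$k^{1-2\beta}H^2t_j^{-2\xi'}\le Ct_j^{1-2\beta+2(p-1)\xi'}\to0.$$
In either case, (F3) applies with $R=t_j^\xi$ and $P_{\rm out}=o(1)$. Together with (11), it gives
$$P_j-P_{j+1}\ge\frac{\theta'}{j}\big(P_j-C4^{-\eta j}\big)$$
for any $0<\theta'<1/(1-2\xi(1-\eta))$ and all large $j$. Thus $P_j=O(j^{-\theta'})$, and $\theta'$ can be taken arbitrarily close to $\theta$.

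*Lower bound.* Fix $\xi>\xi_*$ and $\eta>0$ with $\xi(1+\eta)<1/2$. Put $T_j:=4^{j(1+\eta)}$ and
$$\lambda:=\min\Big\{p\xi-\beta+\gamma,\ \ 2(p-1)\xi-2\beta+1,\ \ \xi,\ \ \frac{\eta}{1+\eta}\Big\}>0.$$
Let $j$ be large, $T:=T_{j+1}$, and $R:=T^\xi$. On $\{\tau_j\le T_j\}$, let $\zeta$ be the first $k\ge\tau_j$ at which $\|x_k\|\le R$, $\|x_k\|\ge2^{j+1}$, or $k\ge T$. For $\tau_j\le k<\zeta$, (F1) gives
$$|m|+\sigma^2/\rho\le C\sigma^2T^{-\lambda},\qquad \sigma^2/\rho^2\ge C^{-1}T^{\lambda-1},\qquad \rho^{-\lambda}\ge T^{-\lambda/2}.$$
By (6), the conditional mean increment of $V_0-V_\lambda$ is therefore at most $-C^{-1}T^{\lambda/2-1}$.

Subtract from $V_0-V_\lambda$ its minimum over $R-D\le\rho\le2^{j+1}+D$. Up to time $\zeta$, the result is a nonnegative supermartingale equal to $\log(2^{j+1}/\rho)+o(1)$, and it starts below $\log2+o(1)$. Optional stopping, conditionally on $\mathcal F_{\tau_j}$, gives
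$$\mathbb P(\|x_\zeta\|\le R)\le\frac{1+o(1)}{j(1-2\xi(1+\eta))},\qquad \mathbb E(\zeta-\tau_j)\le CT^{1-\lambda/2}.$$
Since $T-\tau_j\ge T/2$, the probability of $\zeta\ge T$ is exponentially small in $j$. Hence, for any $\theta''>1/(1-2\xi(1+\eta))$ and all large $j$,
$$\mathbb P(\tau_{j+1}\le T_{j+1})\ge(1-\theta''/j)\,\mathbb P(\tau_j\le T_j). \tag{21}$$

It remains to check that the right side is positive. Choose $u\in\{-1,1\}^2$ with $u^\top x_0\ge0$. If $\|x_0\|$ is large enough, then $b_kJ(x_0+kdu)\ge2d$ for all $k$, because $p>\beta$. A run with $r_k=-u$ is then fully saturated and reaches radius $2^j$ within $2^j/d+1$ steps. Thus $\mathbb P(\tau_j\le T_j)>0$ for all large $j$.

Iterating (21) gives $P_j\ge C^{-1}j^{-\theta''}$, with $C$ depending on $x_0$. As $\theta''$ can be taken arbitrarily close to $\theta$, the proof is complete. □

The two terms in $\theta$ correspond to the two cases of (F2): capture by the gradient drift, and capture by exhaustion of the variance.

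**Example 3** Take $n=2$, the gains of Example 1, and a distant initial point. Then $\theta=5/3$ for $J(x)=\|x-\mathbf 1\|^2$, and $\theta=15/13$ for $J(x)=\|x-\mathbf 1\|^6$. In both cases $x_k\to\mathbf 1$ w.p.1, but $\sup_k\|x_k\|$ has no finite moment of positive order. □

## 5 Application to the Design of the Limit

The escape in Theorem 1 is driven by the unbounded total variance of the saturated steps. This suggests letting the limit decrease.

**Theorem 3** *Assume (C1)–(C3). In (2), replace $d$ by deterministic numbers $d_k>0$ with*
$$\sum_kd_k^2<\infty,\qquad d_k/b_k\to\infty.$$
*Then $x_k$ converges to a stationary point w.p.1 for every $n$ and every $x_0$. In particular, $d_k=(k+1)^{-\chi}$ is admissible for $1/2<\chi<\beta$.*

**Proof:** Let $x_k=x$ with $\|x\|\ge\rho_1$, where $\rho_1$ is large enough that $y_k>0$. Put $g:=\nabla J(x)$. We first show that
$$\mathbb E_k(s_k\,g^\top r_k)\ge0 \tag{22}$$
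for all large $k$, uniformly in $x$.

By (C3), $\|\nabla^2J\|\le C\|g\|$ within distance $\bar c\sqrt n$ of $x$. Hence, for $r\in\{-1,1\}^n$,
$$|J(x+c_kr)-J(x)-c_kg^\top r|\le c_k\xi\|g\|,\qquad \xi:=Cc_k.$$
The function $\psi(h):=\mathbb E\min(d_k,b_k(h+\varepsilon_k))$ is nondecreasing and concave. The left side of (22) equals
$$2^{-n-1}\sum_r\big[\psi(J(x+c_kr))-\psi(J(x-c_kr))\big]\,g^\top r.$$
Let $h_0:=J(x)-2c_k\xi\|g\|$, and let $\omega\ge0$ be the right derivative of $\psi$ at $h_0$.

A summand can be negative only if $|g^\top r|\le\xi\|g\|$. Both arguments of $\psi$ then lie in $[h_0,h_0+4c_k\xi\|g\|]$, so the summand is at least $-4\omega c_k\xi^2\|g\|^2$.

Now take $r$ maximizing $g^\top r$, so that $g^\top r\ge\|g\|$. For $\xi<1/3$, the first argument is at least $h_0$ and the second is at most $h_0-c_k(1-3\xi)\|g\|$. By concavity, this summand is at least $\omega c_k(1-3\xi)\|g\|^2$. Since $\xi\to0$, (22) follows.

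Choose a nondecreasing $C^2$ function $f$ that vanishes on $(-\infty,1+\log G(\rho_1)]$ and has slope one for large arguments. Set $\Psi:=f(\log J)$ outside the ball of radius $\rho_1$, and $\Psi:=0$ inside. By (C3), $\Psi$ has bounded Hessian and tends to infinity with $\|x\|$. Its gradient is a nonnegative multiple of $\nabla J$. By (22), for large $k$,
$$\mathbb E_k\Psi(x_{k+1})\le\Psi(x_k)+Cd_k^2.$$
Thus $\Psi(x_k)+C\sum_{i\ge k}d_i^2$ is eventually a nonnegative supermartingale. The iterates are bounded w.p.1, and Lemma 4 gives the conclusion. □

**Example 4** The bound $\chi>1/2$ cannot be lowered for the whole class. Let $0\le\chi<1/2$ and $J(x)=\|x\|^p$, with $p$ even and $n(1/2-\chi-\beta/p)>1$. Step $k$ is saturated if $\|x_k\|\ge C(k+1)^{\beta/p}$.

By the Littlewood–Offord bound of Erdős [13], a signed sum of $k$ numbers, each at least $d_k$, lies in a given open interval of length $2d_k$ with probability $O(k^{-1/2})$. So the walk $x_0-\sum_{i<k}d_ir_i$ violates the saturation condition at time $k$ with probability $O(k^{n(\beta/p+\chi-1/2)})$, uniformly in $x_0$. This is summable, and early violations are impossible when $\|x_0\|$ is large. The algorithm therefore escapes with probability tending to one as $\|x_0\|\to\infty$. □

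## 6 Conclusion

Under (C1)–(C3), a constant limit stabilizes one-measurement SPSA in one and two dimensions. In higher dimensions, it does so exactly when the integral (3) diverges, while the decreasing limits of Theorem 3 work in every dimension. Condition (C3) excludes objectives whose growth exponent depends on the direction, such as $x_1^2+x_2^4$. Finding the criterion for such objectives remains open.

## Appendix A: Convergence of Bounded Solutions

We use the following case of the ODE method [14, Proposition 4.1, Theorem 5.7, and Corollary 6.6]. Let $J$ be $C^2$ with finitely many stationary points, and let $a_k>0$, $a_k\to0$, and $\sum_ka_k=\infty$. Suppose that a bounded sequence satisfies, for all large $k$,
$$x_{k+1}=x_k-a_k(\nabla J(x_k)+e_k)-N_k,$$
where $e_k\to0$ and $\sum_kN_k$ converges. Then it converges to a stationary point of $J$.

**Lemma 4** *Assume (C1)–(C3), and let the limit be constant or as in Theorem 3. Then almost every bounded path of (2) converges to a stationary point.*

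**Proof:** On a bounded path, $y_k$ is bounded, so the saturation is eventually inactive. Taylor's formula gives
$$\mathbb E_k(b_ky_kr_k)=a_k\big(\nabla J(x_k)+O(c_k)\big)$$
uniformly on bounded sets. Put $N_k:=b_ky_kr_k-\mathbb E_k(b_ky_kr_k)$. For each integer $R$, the martingale $\sum_kN_k1_{\{\|x_k\|\le R\}}$ is bounded in $L^2$, since $\sum_kb_k^2<\infty$. Hence $\sum_kN_k$ converges on almost every bounded path, and the cited result applies. □
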